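# Gambling and Prediction Using a Single Finite State Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**—The state sequence that is best for gambling on an individual binary sequence need not be best for predicting it, or for gambling on it under other terms. The number of states that one deterministic machine needs, in the worst case, to match the best $K$-state machine in each of several games is studied. All machines are chosen with knowledge of the sequence. For gambling and prediction together, $K^2$ states suffice, and for large $K$ this is necessary up to a polylogarithmic factor, even if a shortfall of $1/20$ per outcome is tolerated. If the games are all those whose curvature lies between that of even-odds gambling and $1/\rho$ times it, the exponent of $K$ is exactly $\lceil\rho\rceil$ for every small enough tolerance. For a small fixed tolerance $\epsilon$ and large $K$, gambling at all odds takes $K^{\Theta(\log(1/\epsilon))}$ states, and gambling at even odds under all table limits takes $K^{\Theta(\epsilon^{-1/3})}$ states.

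**Index Terms**—Gambling, prediction, finite state machine, individual sequences, state complexity, extractors.

## I. INTRODUCTION

The growth rate of a gambler's capital measures the information that he has about the next outcome [2]. Feder [1] studied this relation for a gambler who observes an individual binary sequence $x_1^n$ through a finite state (FS) machine,

$$s_{i+1}=g(s_i,x_i),\tag{1}$$

and whose wager on $x_{i+1}$ is a function of $(s_i,x_i)$. At even odds, the largest capital that a $K$-state machine can reach is

$$S_n=S_0\,2^{n[1-H^{FS,K}(x_1^n)]},\tag{2}$$

where $H^{FS,K}$ is the least empirical conditional entropy over all $K$-state machines. In Section V of [1] it is remarked that the state sequence attaining (2) may fail to minimize the number of prediction errors.

In this correspondence we ask what this disagreement costs. How many states does one machine need in order to serve both the gambler and the predictor as well as their own best $K$-state machines do? How many does it need if it must be built before the odds, or the limits on the wager, are announced? For a family $\mathcal F$ of games, we denote by $M(K,\epsilon,\mathcal F)$ the number of states that always suffices to come within $\epsilon$ per outcome of the $K$-state optimum in every game of $\mathcal F$. As in [1], sequences are binary, machines are deterministic, and machines and wagering functions may depend on the entire sequence.

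Earlier work supplies upper bounds. A Markov machine of high order competes with all $K$-state machines, for prediction [3] and for general losses [4]; see [5] for recent extensions. This argument gives $K^{O(1/\epsilon^2)}$ states for bounded rewards and $K^{O(1/\epsilon)}$ for logarithmic ones. Windows of the corresponding lengths are necessary [6], but that result concerns only predictors with a bounded window. In learning theory, a predictor that serves many losses at once is called an omnipredictor [7], and one can be assembled from the optimal predictors for $O(1/\epsilon)$ thresholds [8]. We know of no earlier lower bound for the present problem that applies to arbitrary machines.

Our first result is that, for large $K$,

$$\frac{K^2}{(\log K)^{O(1)}}\le M\bigl(K,\tfrac1{20},\{\text{gambling, prediction}\}\bigr)\le K^2 .\tag{3}$$

Thus essentially nothing improves on running two machines side by side. The same holds, at some positive tolerance, for any two games that are not equivalent.

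We then turn to infinite families. A game is described by its curvature, the second derivative of its value. For the games whose curvature lies between that of even-odds gambling and $1/\rho$ times it, $K^{\lceil\rho\rceil}$ states suffice with no shortfall at all, and this exponent is exact for small $\epsilon$. For small fixed $\epsilon$ and large $K$ we also show that

$$M(K,\epsilon,\text{all odds})=K^{\Theta(\log(1/\epsilon))},\qquad M(K,\epsilon,\text{all table limits})=K^{\Theta(\epsilon^{-1/3})}.\tag{4}$$

The lower bounds must allow for machines that learn from the outcomes and that divide their time between tasks. They all follow from one theorem, which bounds the exponent of $K$ by the value of a linear program.

Games and cost curves are defined in Section II, and the general lower bound is proved in Section III. Section IV treats pairs of games and games of comparable curvature. Unknown odds and limits are the subject of Section V, and Section VI concludes.

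## II. FINITE STATE GAMES: DEFINITIONS AND GENERAL RESULTS

### A. The Value of a State Sequence

Logarithms are to base 2 unless written $\ln$, and $h$ is the binary entropy. Set $x_0=0$. A machine $G$ consists of an initial state $s_0$ and a rule (1), and "$K$-state" means having at most $K$ states. We call $z_i=(s_i,x_i)$ the *context* of $x_{i+1}$. Let $n(z,y)$ be the number of indices $0\le i<n$ with $z_i=z$ and $x_{i+1}=y$.

In a game, an action $\alpha$ followed by an outcome $y$ earns a reward $u(\alpha,y)$. All that matters about the game is the convex function

$$\phi(p)=\sup_\alpha\,[(1-p)u(\alpha,0)+p\,u(\alpha,1)],$$

which we assume finite and continuous on $[0,1]$. Every continuous convex function arises in this way, and we identify the game with $\phi$. For a joint law $P$ of a context and an outcome, put

$$V_\phi(P)=\sum_z P(z)\,\phi\bigl(P(1|z)\bigr).$$

This quantity is continuous and convex in $P$. By Jensen's inequality, it cannot increase when the context is replaced by a function of it.

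Write $V_\phi(G)$ for its value at the empirical law $n(z,y)/n$. This is the best average reward available to a player who acts on the contexts of $G$. Let $V^K_\phi$ be the maximum of $V_\phi(G)$ over $K$-state machines. Gambling at even odds is the game $\phi=1-h$, with $V^K_\phi=1-H^{FS,K}(x_1^n)$. Prediction is the game $\phi(p)=\max\{p,1-p\}$.

The *shortfall* of a machine $G$ of any size is

$$\Delta_\phi(G)=V^K_\phi-V_\phi(G).$$

Finally, $M(K,\epsilon,\mathcal F)$ is the least $M$ such that every finite binary sequence admits an $M$-state machine $G$ with $\Delta_\phi(G)\le\epsilon$ for all $\phi\in\mathcal F$.

### B. Cost Curves

The *curvature* of a game is the nonnegative measure $w=\phi''$ on $(0,1)$. We use the standard representation (see [9])

$$\phi(p)=(1-p)\phi(0)+p\,\phi(1)-\int\min\{\theta(1-p),\,(1-\theta)p\}\,w(d\theta).\tag{5}$$

Conversely, by (5), every nonnegative measure with $\int\theta(1-\theta)\,dw<\infty$ is the curvature of a game. The curvature of even-odds gambling is

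$$\omega(d\theta)=\frac{\log e}{\theta(1-\theta)}\,d\theta\ \ge\ 4\,d\theta .$$

Following [10], define the *cost curve* of $G$ by

$$R_G(\theta)=\frac1n\sum_z\min\{\theta\,n(z,0),\,(1-\theta)\,n(z,1)\}.$$

The product $G\times G'$ is the machine that runs $G$ and $G'$ side by side.

*Theorem 1:* For every game $\phi$ with curvature $w$, and all machines $G,G'$,

$$V_\phi(G')-V_\phi(G)=\int(R_G-R_{G'})\,dw,\qquad R_{G\times G'}\le\min\{R_G,R_{G'}\}.\tag{6}$$

Also, $R_G\ge0$ and $\int R_G\,d\omega\le1$.

*Proof:* Substitute (5) into $V_\phi(G)$. The affine part does not depend on $G$, which gives the identity. The context of the product determines the context of each factor, and a sum of minima is at most the minimum of the sums. This gives the inequality. Lastly, $\int R_G\,d\omega$ is the empirical conditional entropy of a binary outcome. ∎

## III. A LOWER BOUND ON THE NUMBER OF STATES

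We construct sequences whose biases are controlled by several independent keys. A $K$-state machine has room for one key. A machine with somewhat fewer than $K^{\mu+1}$ states will be shown to profit from essentially at most $\mu$ keys at a time.

### A. Hiding the Biases

The biases are derived from the keys by an extractor [11], as is done against memory-bounded observers in cryptography [12]. The following existence statement is standard, and we prove it in the form needed.

*Theorem 2:* Let $0<\delta<1$, let $k,r$ be positive integers, and put

$$d=\lceil\log((k+1)/\delta^2)\rceil+1,\qquad t=r+\lceil2\log(1/\delta)\rceil.$$

There is a map $\mathrm{Ext}:\{0,1\}^k\times\{0,1\}^d\to\{0,1\}^r$ with the following properties, where $U$ is uniform on $\{0,1\}^d$.

a) For every $v$, each bit of $\mathrm{Ext}(v,U)$ is fair.

b) Let $\nu$ be a nonnegative measure on $\{0,1\}^k$ with total mass at most 1 and all atoms at most $2^{-t}$. Any rule that guesses the $i$th bit of $\mathrm{Ext}(v,U)$ from $U$ and the preceding $i-1$ bits satisfies

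$$\sum_v\nu(v)\bigl[\Pr\{\text{the guess is correct for }v\}-\tfrac12\bigr]\le\delta .$$

*Proof:* Put $d'=d-1$, and choose a map $\mathrm{Ext}':\{0,1\}^k\times\{0,1\}^{d'}\to\{0,1\}^r$ uniformly at random. Fix a set $S\subseteq\{0,1\}^k$ with $|S|\le2^t$. Fix also a function $F:\{0,1\}^{d'}\times\{0,1\}^r\to\{0,1\}$ such that each $F(u,\cdot)$ has mean $1/2$. By Hoeffding's inequality, the probability that

$$2^{-t-d'}\sum_{v\in S}\sum_u\bigl[F(u,\mathrm{Ext}'(v,u))-\tfrac12\bigr]>\delta$$

is at most $\exp(-2\delta^22^{t+d'})$. The number of pairs $(S,F)$ is at most

$$2^{(k+1)2^t+2^{d'+r}}\le2^{2\delta^22^{t+d'}}.$$

Hence some $\mathrm{Ext}'$ avoids all these events.

Let $\mathrm{Ext}(v,(u,b))$ be $\mathrm{Ext}'(v,u)$, with all its bits complemented if $b=1$. This gives a). For fixed $b$, the indicator of a correct guess is a function $F$ of the above kind. Every $\nu$ in b) is a convex combination of the measures $2^{-t}1_S$, so b) follows. ∎

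### B. The General Bound

A *test* consists of $m$ pairs $(p_j^0,p_j^1)\in[0,1]^2$, together with weights $\lambda_j>0$ such that $\sum_j\lambda_j\le1$. Put $\bar p_j=(p_j^0+p_j^1)/2$ and

$$J_j(\phi)=\tfrac12\phi(p_j^0)+\tfrac12\phi(p_j^1)-\phi(\bar p_j),\qquad\Gamma_j(\phi)=\lambda_jJ_j(\phi).$$

The gap $J_j(\phi)$ is nonnegative and linear in the curvature. It depends only on the curvature strictly between $p_j^0$ and $p_j^1$, and it is positive if the curvature has mass there. Since $\omega\ge4\,d\theta$,

$$J_j(1-h)\ge\tfrac12(p_j^1-p_j^0)^2.\tag{7}$$

Given a test, a finite family $\mathcal F$ and $\epsilon\ge0$, let $A$ be the minimum of $\sum_i\tau_i$ over all $\tau\in[0,1]^m$ satisfying

$$\sum_{i=1}^m\tau_i\Gamma_i(\phi)\ge\max_j\Gamma_j(\phi)-\epsilon\qquad\text{for all }\phi\in\mathcal F.\tag{8}$$

The all-ones vector is feasible, so $A\le m$. One may think of $\tau_i$ as the fraction of time during which the $i$th key is remembered.

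*Theorem 3:* Suppose that $A>\mu$ for an integer $\mu\ge0$. Then there is a constant $C$ such that, for every sufficiently large $K$, some infinite binary sequence $x$ has the following property. For all sufficiently large $n$, every machine $G$ with at most $K^{\mu+1}/(\log K)^C$ states has $\Delta_\phi(G)>\epsilon$ on $x_1^n$ for some $\phi\in\mathcal F$. In particular,

$$M(K,\epsilon,\mathcal F)\ge K^{\mu+1}/(\log K)^C .$$

Here $C$ and the threshold for $K$ depend only on the test, $\mathcal F$ and $\epsilon$.

*Proof:* Let $B>0$ bound $|\phi|$ for all $\phi\in\mathcal F$. By compactness, we can fix $0<\delta<1$ such that no $\tau\in[0,1]^m$ with

$$\sum_i\tau_i\le\mu+m(m+1)\delta\tag{9}$$

satisfies (8) with $\epsilon+9B\delta$ in place of $\epsilon$.

*1) The source.* Put $k=\lfloor\log K-4\log\log K\rfloor$. Take $d$, $t$ and $\mathrm{Ext}$ from Theorem 2, with $r=\lceil d/\delta\rceil$. Then $2^d=O(k)$ and $2^t=O(k^{1/\delta})$.

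We draw $x$ as a succession of independent frames. A frame begins with $mk$ fair bits, which spell $m$ keys $W_1,\dots,W_m\in\{0,1\}^k$. It continues with $k$ rounds. Each round consists of the following, in order.

- There is a fresh address $U$ of $d$ fair bits.
- For $j=1,\dots,m$, there is a segment of $\lfloor\lambda_jr\rfloor$ outcomes. Its $i$th outcome is $1\{\xi\le p_j^\sigma\}$, where the *hidden bit* $\sigma$ is the $i$th bit of $\mathrm{Ext}(W_j,U)$, and $\xi$ is a fresh uniform variable on $[0,1]$.
- Fair bits bring the length of the round to $d+r$.

The frame length is $L=k(m+d+r)$. The segments of index $j$ occupy a fraction $\lambda'_j=\lfloor\lambda_jr\rfloor/(m+d+r)$ of the frame. For large $K$ we have $0\le\lambda_j-\lambda'_j\le(m+d+1)/r\le2\delta$. Define

$$\Gamma'_j=\lambda'_jJ_j(\phi),\qquad V_0=\sum_j\lambda'_j\phi(\bar p_j)+\Bigl(1-\sum_j\lambda'_j\Bigr)\phi(\tfrac12).$$

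Since $J_j\le2B$, we have $\Gamma_j-4B\delta\le\Gamma'_j\le\Gamma_j$.

*2) The $K$-state machines.* Let $G_j$ store the position in the frame and the bits read so far of $W_j$ and of the current address. With one additional start state, it has at most $L2^{k+d}+1$ states. This is at most $K$ for large $K$.

The context of $G_j$ determines which segment, if any, contains the next outcome. In segment $j$ it also determines the hidden bit. All hidden bits are fair, by Theorem 2a). Keeping only this information and applying the law of large numbers, we get, almost surely,

$$V^K_\phi\ge V_0+\max_j\Gamma'_j-o(1)\qquad(n\to\infty).\tag{10}$$

*3) A larger machine knows few keys.* Let $G$ have $N$ states, where

$$N<\tfrac12\delta^m2^{(\mu+1)(k-t)}.\tag{11}$$

For a suitable $C$ and large $K$, this covers all $N\le K^{\mu+1}/(\log K)^C$.

Fix the context $z$ at the start of a frame, and consider one round of that frame. Let $T$ be the context at the start of the round; it takes at most $2N$ values. Let

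$$\pi_j=P(W_j\mid T,W_1,\dots,W_{j-1}),$$

evaluated at the realized values. Call key $j$ *known* if $\pi_j>2^{-t}$.

Each of the $m+1$ events $\{\pi_j<\delta2^{-k}\}$ and $\{P(T)<\delta/(2N)\}$ has probability at most $\delta$. Suppose that none of them occurs and that at least $\mu+1$ keys are known. Then

$$2^{-t(\mu+1)}(\delta2^{-k})^{m-\mu-1}\le\prod_j\pi_j=\frac{P(W_1,\dots,W_m,T)}{P(T)}\le2^{-mk}\,\frac{2N}\delta ,$$

which contradicts (11). The expected number of known keys is therefore at most $\mu+m(m+1)\delta$.

*4) An unknown key is nearly useless.* Let $Y$ be the $i$th outcome of segment $j$ in this round. Let $Z$ be its context and $\sigma$ its hidden bit, and let $\chi$ indicate that key $j$ is known. Let $Q$ consist of

- $T$, $W_1,\dots,W_{j-1}$, $\chi$ and $U$;
- the first $i-1$ bits of $\mathrm{Ext}(W_j,U)$;
- the variables $\xi$ of the earlier outcomes of the round.

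Then $Q$ determines all earlier outcomes of the round, and hence $Z$. Put

$$q=\Pr\{\sigma=1\mid Q\},\qquad\psi(q)=\phi\bigl((1-q)p_j^0+qp_j^1\bigr).$$

By Jensen's inequality, the law of $(Z,Y)$ has value at most $\mathbb E\,\psi(q)$. The address $U$ is independent of $T$ and the keys. The variables $\xi$ are independent of all of these, so they do not affect $q$.

When $\chi=1$, we use $\psi(q)\le(1-q)\psi(0)+q\psi(1)$. By Theorem 2a),

$$\mathbb E[\chi q]=\mathbb E[\chi\sigma]=\tfrac12\Pr\{\chi=1\}.$$

When $\chi=0$, convexity gives $\psi(q)\le\psi(\frac12)+2B|2q-1|$. For each value of $(T,W_1,\dots,W_{j-1})$, let $\nu$ be the conditional law of $W_j$ restricted to its atoms of size at most $2^{-t}$. Apply Theorem 2b) to $\nu$ and to the rule that guesses the likelier value of $\sigma$ given $Q$ with $\chi=0$. Averaging gives

$$\mathbb E[(1-\chi)|2q-1|]\le2\delta .$$

Combining the two cases,

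$$\mathbb E\,\psi(q)\le\phi(\bar p_j)+\Pr\{\chi=1\}\,J_j(\phi)+4B\delta.\tag{12}$$

Every outcome outside the segments is a fair bit independent of its context, and so has value $\phi(1/2)$.

Let $P_z$ be the average, over the $L$ positions of the frame, of the joint laws of context and outcome. Let $\tau_j$ be the probability that key $j$ is known, averaged over the rounds. By (12) and the convexity of $V_\phi$,

$$V_\phi(P_z)\le V_0+\sum_j\tau_j\Gamma'_j+4B\delta.\tag{13}$$

The vector $\tau$ does not depend on $\phi$, and it satisfies (9) by step 3.

*5) An individual sequence.* Let $z^{(l)}$ be the context of $G$ at the start of frame $l$. Given the preceding frames, the empirical law of frame $l$ has expectation $P_{z^{(l)}}$. Apply the strong law for bounded martingale differences. Almost surely, the empirical law of $G$ on $x_1^n$ differs by $o(1)$ from the average of $P_{z^{(l)}}$ over the completed frames.

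Only finitely many machines satisfy (11). We can therefore fix one sequence $x$ for which this holds for all of them and for which (10) holds. Average (13) over the frames, using the convexity and uniform continuity of $V_\phi$, and subtract the result from (10). For each $G$ and $n$, we obtain a vector $\tau$ satisfying (9) such that

$$\Delta_\phi(G)\ge\max_j\Gamma_j(\phi)-\sum_i\tau_i\Gamma_i(\phi)-8B\delta-o(1)\qquad\text{for all }\phi\in\mathcal F .$$

The term $o(1)$ is uniform in $G$. By the choice of $\delta$, the right side exceeds $\epsilon+B\delta-o(1)$ for some $\phi\in\mathcal F$. ∎

## IV. TWO GAMES AND GAMES OF COMPARABLE CURVATURE

### A. Gambling Together with Prediction

Call two games *equivalent* if the curvature of one is a nonnegative multiple of the curvature of the other. By (6), equivalent games have a common optimal $K$-state machine. In every other case the number of states is essentially squared.

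*Theorem 4:* Let $\phi,\phi'$ be inequivalent games. Then $M(K,0,\{\phi,\phi'\})\le K^2$, and there are $\epsilon>0$ and $C$ such that, for all large $K$,

$$M(K,\epsilon,\{\phi,\phi'\})\ge K^2/(\log K)^C .$$

For even-odds gambling and prediction, one can take $\epsilon=1/20$.

*Proof:* The product of the two optimal machines gives the upper bound.

For the lower bound, consider the vectors $(J(\phi),J(\phi'))$ as the pair $(p^0,p^1)$ ranges over $[0,1]^2$. Suppose they all lie on one line through the origin. Then $c\phi-c'\phi'$ has zero midpoint gaps for some $c,c'\ge0$, not both zero. Being continuous, this function is affine, so the games are equivalent.

Hence there are two pairs with $J_1(\phi)J_2(\phi')>J_2(\phi)J_1(\phi')$. We can then choose the weights so that

$$\beta=\Gamma_1(\phi)-\Gamma_2(\phi)>0,\qquad\beta'=\Gamma_2(\phi')-\Gamma_1(\phi')>0 .$$

If $\tau_1+\tau_2\le1$, then (8) requires $(1-\tau_1)\beta\le\epsilon$ and $(1-\tau_2)\beta'\le\epsilon$. These imply $1\le\epsilon(1/\beta+1/\beta')$. Thus $A>1$ whenever $\epsilon(1/\beta+1/\beta')<1$, and Theorem 3 applies with $\mu=1$.

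For $\phi=1-h$ and $\phi'(p)=\max\{p,1-p\}$, take the pair $(0,\frac12)$ with weight $\frac23$ and the pair $(\frac14,\frac34)$ with weight $\frac13$. Then $\beta=h(\frac14)-\frac23>\frac17$ and $\beta'=\frac1{12}$, so $1/\beta+1/\beta'<19$. ∎

On the sequence of Theorem 3, a machine below this size must give up more than $0.05$ bit per bet or more than five percentage points of accuracy, relative to the respective $K$-state optimum.

### B. Games of Comparable Curvature

An infinite family can sometimes be served, with no shortfall, by a product of boundedly many machines. Let $w_0$ be the curvature of a game and let $\rho\ge1$. Let $\mathcal C$ be the family of all games with $w_0/\rho\le w\le w_0$.

The constructions here and in Section V enlarge a product greedily, as is common in robust subset selection [13].

*Theorem 5:* For every $K$,

$$M(K,0,\mathcal C)\le K^{\lceil\rho\rceil}.$$

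If $w_0$ has infinite support, as $\omega$ does, then there are $\epsilon>0$ and $C$ such that, for all large $K$,

$$M(K,\epsilon,\mathcal C)\ge K^{\lceil\rho\rceil}/(\log K)^C .$$

*Proof:* Let $G_1$ be an optimal $K$-state machine for $w_0$. Given $G_l$, put

$$\eta_l=\max_{G'}\int(R_{G_l}-R_{G'})_+\,dw_0,$$

where $G'$ ranges over $K$-state machines. Let $G_{l+1}$ be the product of $G_l$ with a maximizer. By (6), $\eta_l$ is nonincreasing and $\int(R_{G_l}-R_{G_{l+1}})\,dw_0\ge\eta_l$.

Now take $l=\lceil\rho\rceil$ and any $K$-state machine $G'$. Write

$$I_+=\int(R_{G_l}-R_{G'})_+\,dw_0,\qquad I_-=\int(R_{G'}-R_{G_l})_+\,dw_0 .$$

By the optimality of $G_1$,

$$I_--I_+=\int(R_{G'}-R_{G_l})\,dw_0\ge\int(R_{G_1}-R_{G_l})\,dw_0\ge(l-1)\eta_l\ge(l-1)I_+ .$$

Hence $I_-\ge\rho I_+$. For every game in $\mathcal C$ we get

$$\int(R_{G_l}-R_{G'})\,dw\le I_+-I_-/\rho\le0,$$

which proves the upper bound.

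For the lower bound, choose $m$ disjoint open intervals of positive $w_0$-mass, and use their endpoints as the pairs of a test. Choose the weights so that all the $\Gamma_i$ take a common value $\gamma>0$ at curvature $w_0$. Let $\phi_j$ have curvature $w_0$ on the $j$th interval and $w_0/\rho$ elsewhere. For $\phi_j$, condition (8) reads

$$\tau_j+\frac1\rho\sum_{i\ne j}\tau_i\ge1-\frac\epsilon\gamma .$$

Averaging over $j$ gives $A\ge(1-\epsilon/\gamma)/(1/m+1/\rho)$. This exceeds $\lceil\rho\rceil-1$ if $m$ is large and $\epsilon$ is then taken small. Apply Theorem 3. ∎

## V. GAMBLING AT UNKNOWN ODDS AND UNKNOWN LIMITS

### A. Unknown Odds

Suppose that a unit wagered on outcome $y$ returns $o_y>1$ units if $y$ occurs. The gambler may withhold part of his capital, and his reward is the logarithm of the factor by which the capital grows. The solution of this game is due to Kelly [2].

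If $1/o_0+1/o_1\le1$, then $\phi$ differs from $-h$ by an affine function, so the curvature is $\omega$. Otherwise the house takes a cut. Put $a=1-1/o_0$ and $b=1/o_1$, so that $a<b$. With $D$ the binary divergence,

$$\phi(p)=\begin{cases}D(p\|a),&p\le a,\\0,&a\le p\le b,\\D(p\|b),&p\ge b.\end{cases}$$

In both cases the curvature is $\omega$ restricted to $(0,a)\cup(b,1)$ for some $a\le b$. Let $\mathcal O$ be the family of all these games.

*Theorem 6:* For every $K$ and $0<\epsilon\le1$,

$$M(K,\epsilon,\mathcal O)\le K^{2\lceil\log(2/\epsilon)\rceil}.$$

There is an absolute constant $c$ such that, for every sufficiently small $\epsilon>0$ and all $K\ge K_0(\epsilon)$,

$$M(K,\epsilon,\mathcal O)\ge K^{2\ln(1/\epsilon)-c\ln\ln(1/\epsilon)}.$$

The lower bound holds even if both odds are confined to $[4/3,2]$.

*Proof:* Define

$$\Delta^+_b(G)=\max_{G'}\int_b^1(R_G-R_{G'})\,d\omega,$$

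where $G'$ ranges over $K$-state machines. Define $\Delta^-_a(G)$ in the same way, with the integral over $(0,a)$. The shortfall in the game $(a,b)$ is at most $\Delta^-_a(G)+\Delta^+_b(G)$. Both quantities are continuous in their parameters and are at most 1. Neither increases when a factor is added to $G$.

We claim that if $\Delta^+_b(G)\le\eta$ for all $b\in[0,1]$, then one more factor reduces this bound to $\eta/2$. Let $b^*$ be the largest $b$ with $\Delta^+_b(G)\ge\eta/2$; if there is none, there is nothing to do. Let $G^*$ attain the maximum at $b^*$. For $b>b^*$ the desired bound already holds. For $b\le b^*$, (6) gives

$$\int_b^1(R_G-R_{G\times G^*})\,d\omega\ge\int_{b^*}^1(R_G-R_{G\times G^*})\,d\omega\ge\int_{b^*}^1(R_G-R_{G^*})\,d\omega\ge\frac\eta2 .$$

Thus $\Delta^+_b$ falls by at least $\eta/2$, which proves the claim.

Starting from the one-state machine, $\lceil\log(2/\epsilon)\rceil$ factors make $\Delta^+_b\le\epsilon/2$ for all $b$. As many again do the same for $\Delta^-_a$. This proves the upper bound.

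For the lower bound, put

$$m=1+\lceil\ln^2(1/\epsilon)\rceil,\qquad\gamma_1=\frac1{64m^3},\qquad\Lambda=\ln\frac{\gamma_1}\epsilon .$$

For small $\epsilon$ we have $0<\Lambda\le\ln(1/\epsilon)$. Let $\gamma_j=\gamma_1e^{-(j-1)\Lambda/(m-1)}$, so that $\gamma_m=\epsilon$.

Divide $[\frac12,\frac34]$ into $m$ equal intervals $[b_j,b_{j+1}]$. The test has $2m$ pairs: the endpoints of these intervals and their mirror images about $\frac12$. By (7), each gap $J(1-h)$ is at least $1/(32m^2)$. We can therefore choose weights of at most $1/(2m)$ so that the $j$th pair and its mirror image both have $\Gamma(1-h)=\gamma_j$.

In the game $(a,b)=(\frac14,b_j)$, only the unreflected pairs with $i\ge j$ have a nonzero gain. Condition (8) reads

$$F_j:=\sum_{i=j}^m\tau_i\gamma_i\ge\gamma_j-\epsilon .$$

Summing by parts, with $1/\gamma_0=0$, we get

$$\sum_{i=1}^m\tau_i=\sum_{j=1}^mF_j\Bigl(\frac1{\gamma_j}-\frac1{\gamma_{j-1}}\Bigr)\ge1+(m-1)\bigl(1-e^{-\Lambda/(m-1)}\bigr)-\frac\epsilon{\gamma_m}\ge\Lambda-\frac12 .$$

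The last step uses $1-e^{-y}\ge y-y^2/2$ and $\Lambda^2\le m-1$. The mirror games give the same bound for the other $m$ coordinates of $\tau$. Hence

$$A\ge2\Lambda-1=2\ln(1/\epsilon)-O(\ln\ln(1/\epsilon)),$$

and Theorem 3 completes the proof. All the odds used lie in $[4/3,2]$. ∎

### B. Unknown Table Limits

Return to even odds, but require the fraction of the capital wagered on "1" to lie in an interval $[a,b]$. The value $\phi$ then equals $1-h$ on $[a,b]$ and continues along its tangents outside. Its curvature is $\omega$ restricted to $(a,b)$. Let $\mathcal L$ be the family of these games, for $0\le a<b\le1$.

Let $\mathcal S$ be the family of all games with $w\le\omega$. It contains both $\mathcal L$ and $\mathcal O$. Table limits alone turn out to be as demanding as all of $\mathcal S$, up to a constant factor in the exponent.

*Theorem 7:* For $0<\epsilon\le1/8$,

$$K^{\frac38\epsilon^{-1/3}-1}\le M(K,\epsilon,\mathcal L)\le M(K,\epsilon,\mathcal S)\le K^{5\epsilon^{-1/3}}.$$

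The first inequality holds for $K\ge K_0(\epsilon)$, and the others hold for every $K$.

*Proof:* We build the machine in two stages. The first approximates a concave function by tangents, with the familiar quadratic rate; compare [14], [15].

Let $R^*$ be the pointwise minimum of the cost curves of all $K$-state machines. It is the minimum of finitely many lines, one for each machine and each rule that assigns a guess to every context. The line of a rule is $\theta e_0+(1-\theta)e_1$, where $ne_y$ is the number of outcomes equal to $y$ that the rule guesses wrongly. All the slopes lie in one interval of length 1.

Put $m=\lceil3\epsilon^{-1/3}\rceil$ and $\theta_i=\sin^2(\pi i/(2m))$ for $0\le i\le m$. Choose a line $\ell_i$ of the family that touches $R^*$ at $\theta_i$. For $i=0$ and $i=m$, use the two constant rules, which every machine can implement. The product $G$ of the remaining $m-1$ machines satisfies $R_G\le\min_i\ell_i$.

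On $[\theta_i,\theta_{i+1}]$, the concave function $R^*$ lies above its chord. The lines $\ell_i$ and $\ell_{i+1}$ exceed the chord by $\kappa'(\theta-\theta_i)$ and $\kappa''(\theta_{i+1}-\theta)$ respectively, where $\kappa',\kappa''\ge0$. The sum $\kappa_i=\kappa'+\kappa''$ is the difference of the two slopes, so $\sum_i\kappa_i\le1$. Bounding a minimum by a weighted mean,

$$R_G(\theta)-R^*(\theta)\le\kappa_i\,\frac{(\theta-\theta_i)(\theta_{i+1}-\theta)}{\theta_{i+1}-\theta_i}.\tag{14}$$

For $0\le y\le y'\le\pi/2$ we have $\sin^2y'-\sin^2y\le2\sin(y'-y)\sin y'\cos y$. Therefore, inside the same interval,

$$\frac{(\theta-\theta_i)(\theta_{i+1}-\theta)}{\theta(1-\theta)}\le\frac{(\theta_{i+1}-\theta_i)^2}{\theta_{i+1}(1-\theta_i)}\le4\sin^2\frac\pi{2m}\le\frac{\pi^2}{m^2}.$$

Integrating (14) against $\omega$ and summing over $i$, we obtain

$$\Phi(G):=\int(R_G-R^*)_+\,d\omega\le\frac{\pi^2\log e}{m^2}<\frac{15}{m^2}.$$

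In the second stage, suppose that $G$ falls more than $\epsilon$ short of a $K$-state machine $G'$ in some game of $\mathcal S$. Then $\int(R_G-R_{G'})_+\,d\omega>\epsilon$. Since $R_{G'}\ge R^*$, (6) shows that replacing $G$ by $G\times G'$ lowers $\Phi$ by more than $\epsilon$. As $\Phi\ge0$, this can be done at most $15/(m^2\epsilon)$ times. The total number of factors is at most

$$m-1+\frac{15}{m^2\epsilon}\le5\epsilon^{-1/3}.$$

For the lower bound, take $m=\lfloor(8\epsilon)^{-1/3}\rfloor$ and the pairs $((j-1)/m,\,j/m)$, each of weight $1/m$. Let $\phi_j$ be the game whose limits are the $j$th pair. Then $\Gamma_i(\phi_j)=0$ for $i\ne j$, while (7) gives

$$\Gamma_j(\phi_j)\ge\frac1{2m^3}\ge4\epsilon .$$

Condition (8) forces $\tau_j\ge\frac34$ for every $j$, so $A\ge\frac38\epsilon^{-1/3}-\frac34$. Apply Theorem 3. For large $K$, the spare factor $K^{1/4}$ absorbs the power of $\log K$. ∎

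## VI. SUMMARY AND CONCLUSION

The optimal state sequence for an individual binary sequence depends on the game being played, and this dependence has been measured in states. In the worst case, reconciling gambling with prediction, or any two inequivalent games, squares the number of states up to a polylogarithmic factor. A factor $\rho$ of uncertainty in the curvature of gambling raises it to the power $\lceil\rho\rceil$, when the tolerance is small. Unknown odds require an exponent of order $\log(1/\epsilon)$, and unknown table limits an exponent of order $\epsilon^{-1/3}$. In every case a product of well chosen $K$-state machines is optimal, either in its exponent or in the order of its exponent.

Some questions remain open. The exponents in Theorem 6 differ asymptotically by the factor $\log e$. The lower bound allows a machine to divide its time among the factors, and we do not know whether this can be done on every sequence. The best constant in Theorem 7 and the need for the polylogarithmic factors in Theorems 4 and 5 are also unsettled. Finally, the constructions in Theorems 5–7 rely on cost curves, which are special to binary outcomes, so larger alphabets call for a different argument.
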